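\documentclass[12pt]{article}
\usepackage[cm]{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\alg}{\texttt{alg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\slack}{\mathrm{slack}}
\newcommand{\ex}{\mathrm{ex}}
\newcommand{\wide}{\mathrm{wide}}
\newcommand{\eps}{\varepsilon}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\avg}[1]{\langle #1\rangle}

\title{What Is a Cache Worth Against a Random Catastrophe?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A simulator needs one successful run of a Las Vegas algorithm whose
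  integer running time has an unknown distribution. Let $L$ be the best
  expected time achievable if the distribution were known. Ashur and
  Har-Peled proposed pausing runs instead of killing them, keeping either
  all of them (the \emph{wide search}) or a bounded number (a
  \emph{cache}). We determine what this buys in the worst case, as
  $L\to\infty$.

  The wide search takes expected time at most
  $L(\ln L+\gamma)+O(\sqrt L)$, where $\gamma$ is Euler's constant, and no
  strategy can replace $\gamma$ by a smaller constant. If at most $k$ runs
  may be alive at once, for a fixed $k\ge1$, the best constant is
  $\gamma+\Theta(1/k)$ for deterministic strategies and
  $\gamma+\Theta(1/k^2)$ for randomized ones. Thus no bounded cache matches
  the wide search, and randomization is worth squaring the size of the
  cache.
\end{abstract}

\section{Introduction}

Let \alg{} be a Las Vegas algorithm. It is correct whenever it stops, but its
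running time $X$ is random and may be infinite. A simulator has one
processor, may start any number of independent runs of \alg, and wants one of
them to stop as soon as possible. Since it does not know the distribution of
$X$, it has to try many time limits, and it has to decide what to do with a
run that reaches its limit.

\begin{example}\label{ex:cat}
  The \emph{catastrophe} $(x,p)$ is the algorithm that stops after exactly
  $x$ seconds with probability $p$, and otherwise never stops. Restarting it
  every $x$ seconds takes $x/p$ seconds in expectation. A run that is killed
  after $x-1$ seconds is a total loss. Had it been paused, one more second
  would have turned it into a full attempt.
\end{example}

\paragraph{Killing, pausing and caching.}
The \emph{width} of a strategy is the largest number of runs it keeps alive
at once, including the one being executed. Width one is the classical stop
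and restart model, and width $k$ allows a cache of $k-1$ paused runs. The
\emph{wide search} of Ashur and Har-Peled \cite{AH25} executes its $i$th run
at speed $1/i$ and never kills anything, so its width is unbounded.

\paragraph{Time scale.}
Time passes in whole seconds, so $X\in\{1,2,\ldots\}\cup\{\infty\}$, and we
assume $\PP[X<\infty]>0$. Only the seconds spent executing \alg{} are charged.
The simulator observes nothing about a run except whether it has stopped.

\paragraph{Measuring a strategy.}
For a known distribution it is optimal to restart at a fixed threshold
\cite{LSZ93}, which takes expected time
\[
  L=L(X)=\inf_{\theta}\frac{\E[\min(X,\theta)]}{\PP[X\le\theta]}.
\]
Let $\cost_S(X)$ be the expected time of a strategy $S$. The \emph{excess} of
$S$ is
\[
  \ex(S)=\lim_{\ell\to\infty}\ \sup_{X:\,L(X)\ge\ell}
  \Bigl(\frac{\cost_S(X)}{L(X)}-\ln L(X)\Bigr).
\]
In words, it is the least $c$ such that $S$ takes expected time at most
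$L(\ln L+c+o(1))$ on all algorithms.

\paragraph{Relevant literature.}
Alt et al.\ \cite{AGMKW96} used restarts to shorten the tail of the running
time. Luby, Sinclair and Zuckerman \cite{LSZ93} gave a restart sequence of
cost at most $192L(\log_2L+5)$, and a worst-case lower bound of
$\frac18L\log_2L$. Orseau et al.\ \cite[Theorem 5]{OLLW18} gave a sequence of
cost at most $\theta+\frac{\theta}{q}(\log_2\frac{\theta}{q}+6.1)$ for every
$\theta$, where $q=\PP[X\le\theta]$. Scaman \cite{Sca23} reduced the
logarithmic factor for favorable distributions. Finkelstein et al.\
\cite{FMR03} studied pausing for a fixed set of runs with known
distributions.

The closest work is \cite{AH25}. It proves an $O(L\log L)$ bound for the wide
search, and proposes a bounded cache because many paused processes are a
burden in practice (see \cite{AAH25} for experiments). It does not quantify
the gain from the cache. The bounds above cannot do so either, as they leave
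a constant factor open and the gain turns out to be of lower order.

\paragraph{Our contribution.}
We determine the tradeoff between width and excess. The following hold for
every $k\ge1$, with absolute constants in the $\Theta$ notation.
\begin{enumerate}[label=(\Roman*)]
\item \textsf{Unbounded cache.} The wide search has excess
  $\gamma=0.5772\ldots$, and no strategy, randomized or not, has smaller
  excess. The reason is that the wide search is \emph{exactly} optimal
  against a suitable random catastrophe. See Sections~\ref{sec:wide}
  and~\ref{sec:prior}.

\item \textsf{Bounded cache, deterministic.} The infimum of the excess over
  deterministic strategies of width at most $k$ is $\gamma+\Theta(1/k)$. In
  the lower bound, the adversary picks $x$ slightly above the length of a
  killed run. See Sections~\ref{sec:lb:det} and~\ref{sec:ub:det}.

\item \textsf{Bounded cache, randomized.} For randomized strategies the
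  infimum is $\gamma+\Theta(1/k^2)$. Randomization hides the lengths of the
  killed runs from the adversary, but a smaller loss remains because these
  runs no longer grow. See Sections~\ref{sec:lb:rand} and~\ref{sec:ub:rand}.
\end{enumerate}
So, for small $\delta$, excess $\gamma+\delta$ requires width
$\Theta(1/\delta)$ without randomization and $\Theta(1/\sqrt\delta)$ with it.
The lower bounds cover every way of managing the cache. Both upper bounds come
from one new strategy, the \emph{layered search}.

Several tools are borrowed. Catastrophes are the usual hard instances for this
problem \cite{LSZ93}, and our diagram of cells is the region below the
``front'' of \cite{AH25}. Visiting cells by decreasing weight is Smith's rule
\cite{Smi56}. The comparison with an exponential variable in
Appendix~\ref{app:prefix} is the ``new better than used'' argument of
reliability theory \cite{BP75}. The rounding in the layered search uses van
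der Corput's sequence \cite{vdC35}.

\section{Basic properties of simulations}

\paragraph{Settings and basic definitions.}
We write $z_+=\max(z,0)$ and $H_m=\sum_{i=1}^m1/i$. We use Dirichlet's estimate
\cite[Theorem 320]{HW}: for real $t\ge1$,
\begin{equation}\label{eq:D}
  D(t)=\#\{(i,x)\in\mathbb{Z}_{>0}^2: ix\le t\}
  =t\ln t+(2\gamma-1)t+O(\sqrt t).
\end{equation}

\begin{defn}
  A \emph{schedule} names, for each \emph{step} $T=1,2,\ldots$, a run to be
  advanced by one second. The \emph{length} of a run is the number of seconds
  it has received so far. A run is \emph{alive} from its first step through
  its last step (forever, if there is no last step), and \emph{dead}
  afterwards. A \emph{strategy} is a random schedule, independent of the runs.
  It has width at most $k$ if at most $k$ runs are alive at every step of
  every schedule it can produce.
\end{defn}

A schedule is followed until the first success. The simulator learns nothing
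before that moment, so this definition covers adaptive simulators as well.

\subsection{A schedule is an ordering of cells}

Let $n_T(x)$ be the number of runs of length at least $x$ after $T$ steps. A
\emph{cell} is a pair $(i,x)$ of positive integers. A step \emph{visits}
$(i,x)$ if it makes a run the $i$th one to reach length $x$. Let $\tau(i,x)$
be that step, or $\infty$ if there is none. The first $T$ steps visit exactly
the $T$ cells with $i\le n_T(x)$. Equivalently, the visited cells of
\emph{row} $i$ are $(i,1),\ldots,(i,r)$, where $r$ is the length of the $i$th
longest run.

\begin{lemma}\label{lem:marks}
  Let $h(x)=\PP[X=x\mid X\ge x]$, with $h(x)=1$ if $\PP[X\ge x]=0$. Mark every
  cell $(i,x)$ with probability $h(x)$, independently of the other cells and of
  the schedule. The running time of the simulation is distributed as the
  minimum of $\tau$ over the marked cells.
\end{lemma}
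\begin{proof}
  Fix the schedule. Since $\PP[X>r]=\prod_{x\le r}(1-h(x))$, the first $T$
  steps all fail with probability $\prod_x(1-h(x))^{n_T(x)}$. This is also the
  probability that they visit no marked cell.
\end{proof}

In particular, the catastrophe $(x,p)$ with $0<p<1$, for which $L=x/p$, costs
\begin{equation}\label{eq:cat}
  \cost_S(x,p)=\sum_{i\ge1}p(1-p)^{i-1}\,\E[\tau(i,x)]
  =\sum_{T\ge0}\E\bigl[(1-p)^{n_T(x)}\bigr].
\end{equation}

\subsection{The wide search}\label{sec:wide}

In \emph{round} $t=1,2,\ldots$, the wide search advances run $i$ for each
divisor $i$ of $t$, say in increasing order. It thus visits the cells in order
of their \emph{product} $ix$, and
\begin{equation}\label{eq:wide}
  D(ix-1)<\tau_\wide(i,x)\le D(ix).
\end{equation}
The next lemma yields all of our upper bounds. It says that a strategy only has
to keep up with the wide search on average over each prefix of each column.

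\begin{lemma}[Proof in Appendix~\ref{app:prefix}]\label{lem:prefix}
  Let $\Phi(t)=t\ln t+(2\gamma-1+\delta)t+A\sqrt t$, where $\delta,A\ge0$.
  Suppose that a strategy $S$ satisfies
  \[
    \sum_{i=1}^n\E[\tau(i,x)]\le\sum_{i=1}^n\Phi(ix)
    \qquad\text{for all }n,x\ge1.
  \]
  Then $\cost_S(X)\le L(\ln L+\gamma+\delta)+A\sqrt L$ for every $X$.
\end{lemma}

By \eqref{eq:D} and \eqref{eq:wide}, the wide search satisfies the hypothesis
with $\delta=0$. This gives the following.

\begin{theorem}\label{thm:wide}
  The wide search has cost at most $L(\ln L+\gamma)+O(\sqrt L)$ on every
  algorithm.
\end{theorem}

\section{Lower bounds}

\subsection{A random catastrophe for which the wide search is optimal}
\label{sec:prior}

We weight the catastrophes so that the importance of a cell depends only on its
product. Let $s=2+\eps$ with $0<\eps<1$. In this section, $o(\cdot)$ refers to
$\eps\to0$ with everything else fixed. Define a measure $\nu$ on $(0,1)$, and a
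weighted sum over catastrophes, by
\[
  d\nu(p)=\frac{(-\ln(1-p))^{s-1}}{\Gamma(s)\,p}\,dp,
  \qquad
  \avg{f}=\sum_{x\ge1}x^{-s}\int_0^1f(x,p)\,d\nu(p).
\]
Substituting $1-p=e^{-y}$ gives $\int p(1-p)^{i-1}d\nu=i^{-s}$. Summing this
over $i$, with coefficients $1$ and $i$ respectively, gives
$\int d\nu=\zeta(s)$ and $\int d\nu/p=\zeta(1+\eps)$. Hence, with $L=x/p$,
\begin{equation}\label{eq:avg}
  \avg{1}\le\zeta(2)^2,\qquad
  \avg{L}=\zeta(1+\eps)^2=\frac{1+o(1)}{\eps^2},\qquad
  \avg{\cost_S}=\sum_{i,x}\frac{\E[\tau(i,x)]}{(ix)^s}.
\end{equation}

\begin{lemma}\label{lem:avg}
  $\avg{L\ln L}+(\gamma-o(1))/\eps^2\le\avg{\cost_\wide}<\infty$.
\end{lemma}
\begin{proof}
  By \eqref{eq:D} and \eqref{eq:wide}, we have
  $\tau_\wide(i,x)=ix\ln(ix)+(2\gamma-1)ix+O(\sqrt{ix})$. So the sum in
  \eqref{eq:avg} converges, and the error terms contribute $O(\zeta(3/2)^2)$
  to it. Let $G$ be geometric with mean $1/p$, and put
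  $\eta(p)=\E[pG\ln(pG)]$. Since $Gx=L\cdot pG$, Eq.~\eqref{eq:cat} gives
  \[
    \avg{\cost_\wide}=\avg{L\ln L}+(2\gamma-1)\avg{L}
    +\zeta(1+\eps)\int\frac{\eta(p)}{p}\,d\nu+O(1).
  \]
  Jensen's inequality gives $\eta\ge0$. As $p\to0$, the variable $pG$ converges
  in distribution to a standard exponential. By Fatou's lemma,
  $\liminf_{p\to0}\eta(p)\ge\int_0^\infty e^{-y}y\ln y\,dy=1-\gamma$. For any
  fixed $p_0>0$, the range $p>p_0$ contributes at most $\zeta(2)/p_0$ to
  $\int d\nu/p=(1+o(1))/\eps$. Therefore
  $\int\eta\,d\nu/p\ge(1-\gamma-o(1))/\eps$, and the claim follows.
\end{proof}

\begin{defn}
  Fix a schedule and a step $T$. Let $t$ be the \emph{round of $T$}, that is,
  the integer with $D(t-1)<T\le D(t)$. A cell $(i,x)$ is \emph{misplaced} after
  step $T$ if $ix<t$ and it is unvisited, or if $ix>t$ and it is visited. The
  \emph{regret} of step $T$ is
  \[
    R_T=\sum_{(i,x)\text{ misplaced}}\bigl|(ix)^{-s}-t^{-s}\bigr|.
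  \]
\end{defn}

\begin{lemma}\label{lem:regret}
  Every strategy satisfies
  $\avg{\cost_S}=\avg{\cost_\wide}+\E\bigl[\sum_{T\ge1}R_T\bigr]$.
\end{lemma}
\begin{proof}
  Fix a schedule, and give the cell $(i,x)$ weight $(ix)^{-s}$. Then
  $\sum\tau(i,x)(ix)^{-s}$ is the sum, over $T\ge0$, of the weight that is
  unvisited after $T$ steps. So it suffices to show that in $T$ steps the wide
  search visits exactly $R_T$ more weight than the schedule does. Both visit
  $T$ cells, so we may subtract $t^{-s}$ from every weight. The wide search has
  now visited every cell of positive weight and no cell of negative weight.
  The schedule falls short by the absolute weights of its misplaced cells.
\end{proof}

For the rest of the section, fix a strategy $S$ and a real number $c>\ex(S)$.
(If $\ex(S)=+\infty$, there is nothing to prove.) There is a constant $C_0$
such that, for all catastrophes,
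\[
  \slack(x,p)=L(\ln L+c)+C_0-\cost_S(x,p)\ \ge\ 0.
\]
Indeed, $\cost_S\le L(\ln L+c)$ once $L\ge\ell_0$, for some $\ell_0$. If
$x/p<\ell_0$, then \eqref{eq:cat} gives
$\cost_S(x,p)\le\cost_S(x,x/\ell_0)\le\ell_0(\ln\ell_0+c)$. Combining
\eqref{eq:avg} with Lemmas~\ref{lem:avg} and~\ref{lem:regret}, we obtain
\begin{equation}\label{eq:master}
  \avg{\slack}+\E\Bigl[\sum_TR_T\Bigr]\le\frac{c-\gamma+o(1)}{\eps^2}.
\end{equation}
The left side is nonnegative, so $c\ge\gamma$. It remains to show that bounded
width makes the left side large.

\subsection{A small cache leaves dead runs behind}

Fix a schedule of width at most $k$, and let $\kappa$ be the power of two with
$4k\le\kappa<8k$. A \emph{scale} is a power of two $M\ge M_0$, where $M_0$ is
sufficiently large in terms of $k$ and $c$. All constants in the $\Omega$
notation below are absolute. For a scale $M$, put
\[
  a=\frac{M}{64\kappa},\qquad b=\frac M\kappa,\qquad
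  \omega(M)=M^{2-s}\ln M,\qquad
  R(M)=\sum_{D(M/2)<T\le D(4M)}R_T.
\]
Every step appears in $R(M)$ for at most three scales, and
\begin{equation}\label{eq:scales}
  \sum_M\omega(M)=\sum_{j\ge\log_2M_0}2^{-\eps j}j\ln2
  =\frac{1+o(1)}{\eps^2\ln2}.
\end{equation}
Call the scale $M$ \emph{regular} if
\[
  n_{D(M)}(a)\ge16\kappa,\qquad
  n_{D(2M)}(a)\le512\kappa,\qquad
  n_{D(2M)}(b)\le8\kappa.
\]

\begin{lemma}\label{lem:dead}
  (A) If $M$ is not regular, then $R(M)=\Omega(\omega(M))$.

  (B) If $M$ is regular, then after step $D(M)$ there are at least $\kappa$
  dead runs with lengths in $[a,b)$.
\end{lemma}
\begin{proof}
  (A) Suppose the first condition fails. Then the $\Omega(M)$ cells with
  $16\kappa\le i\le20\kappa$ and $a\le x\le5a/4$ are unvisited after step
  $D(M)$. Their products are at most $25M/64$, which is less than $M/2$. So
  $R_T=\Omega(M^{1-s})$ for each of the $\Omega(M\ln M)$ steps
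  $T\in(D(M/2),D(M)]$.

  Otherwise, $n_{D(2M)}(y)>8M/y$ for some $y\in\{a,b\}$. Then the $\Omega(M)$
  cells with $6M/y\le i\le8M/y$ and $3y/4\le x\le y$ are visited by step
  $D(2M)$. Their products are at least $4.5M$. So $R_T=\Omega(M^{1-s})$ for
  each of the $\Omega(M\ln M)$ steps $T\in(D(2M),D(4M)]$.

  (B) After step $D(M)$, at least $16\kappa-8\kappa$ runs have length in
  $[a,b)$. At most $k$ of them are ever advanced again.
\end{proof}

For each regular scale, fix $\kappa$ of these runs and call them the
\emph{chosen} runs.

\subsection{Randomized strategies: dead runs do not grow}\label{sec:lb:rand}

In round $t$, the ideal run lengths are $t,t/2,t/3,\ldots$. These values move
as $t$ grows, so a dead run spends much of its time far from all of them.

\begin{lemma}\label{lem:lb:rand}
  For every schedule of width at most $k$ and every scale $M$, we have
  $R(M)=\Omega(\omega(M)/k^2)$.
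\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:dead}, we may assume that $M$ is regular. Consider a chosen
  run, of length $r=\Theta(M/\kappa)$. A round $t\in(M,2M]$ is \emph{bad} for
  this run if $t$ is at distance at least $r/4$ from every multiple of $r$. The
  range $(M,2M]$ contains at least $M/r-2\ge M/(2r)$ intervals of the form
  $[jr+r/4,\,jr+3r/4]$. By \eqref{eq:D}, the rounds in each such interval
  contain at least $(r/2)\ln M-O(\sqrt M)=\Omega(r\ln M)$ steps. So the bad
  rounds contain $\Omega(M\ln M)$ steps.

  Let $T$ be a step in a bad round $t$, and sort the runs by decreasing length
  after step $T$. Our run occupies a row $i\le n_T(a)\le512\kappa$, and
  $|ir-t|\ge r/4$. If $ir>t$, the cells of row $i$ with product in
  $[t+r/8,\,t+r/4)$ are visited. If $ir<t$, those with product in
  $(t-r/4,\,t-r/8]$ are unvisited. In both cases we get at least
  $\floor{r/(8i)}=\Omega(M/\kappa^2)$ misplaced cells. Each contributes at
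  least $(r/8)(3M)^{-s-1}=\Omega(M^{-s}/\kappa)$ to $R_T$.

  Different runs occupy different rows, so the contributions of the $\kappa$
  chosen runs add up. Thus
  \[
    R(M)=\Omega\Bigl(\kappa\cdot M\ln M\cdot\frac{M}{\kappa^2}
    \cdot\frac{M^{-s}}{\kappa}\Bigr)
    =\Omega\Bigl(\frac{\omega(M)}{k^2}\Bigr).\qedhere
  \]
\end{proof}

\subsection{Deterministic strategies: dead runs can be targeted}
\label{sec:lb:det}

For a deterministic strategy, the cost of $(x,p)$ jumps when $x$ passes the
length of a dead run. The guarantee $L(\ln L+c)+C_0$ is smooth, and it must
hold just after the jump. So it has slack just before the jump.

\begin{lemma}\label{lem:lb:det}
  If $S$ is deterministic, has width at most $k$, and $M$ is regular, then
  \[
    \sum_{a/2\le x<b}x^{-s}\int\slack(x,p)\,d\nu(p)=\Omega(\omega(M)/k).
  \]
\end{lemma}
\begin{proof}
  Fix $p\in[1/\kappa,2/\kappa]$, so that $p\le1/2$. Let $\mu(x)$ be the number
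  of chosen runs of length $x$. If $\mu(x)>0$ and $D(M)<T\le D(2M)$, then
  $n_T(x+1)+\mu(x)\le n_T(x)\le512\kappa$. Hence
  \[
    (1-p)^{n_T(x+1)}-(1-p)^{n_T(x)}
    \ge(1-p)^{512\kappa}\bigl((1-p)^{-\mu(x)}-1\bigr)
    =\Omega(\mu(x)/\kappa).
  \]
  The left side is nonnegative for all $T$ and $x$. Summing over $T$ as in
  \eqref{eq:cat}, we get, for every $x$,
  \[
    \cost_S(x+1,p)-\cost_S(x,p)\ge\mu(x)J,
    \qquad\text{where } J=c_1M(\ln M)/\kappa
  \]
  and $c_1\in(0,1/8]$ is an absolute constant.

  Let $d=\floor{c_1M/(4\kappa^2)}\le a/2$, and let
  $\mu^*(x)=\mu(x)+\cdots+\mu(x+d-1)$. For $x<b$, replacing $x$ by $x+d$
  increases $L=x/p$ by at most $d\kappa$ and keeps it at most $2M$. In this
  range the derivative of $L(\ln L+c)$ is at most $2\ln M$, so this function
  increases by at most $2d\kappa\ln M\le J/2$. Therefore
  \[
    0\le\slack(x+d,p)\le\slack(x,p)+J/2-\mu^*(x)J.
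  \]
  As $\mu^*(x)$ is an integer and the slack is nonnegative, it follows that
  $\slack(x,p)\ge\mu^*(x)J/2$.

  Each chosen run is counted in $\mu^*(x)$ for $d$ values of $x\in[a/2,b)$.
  Thus
  \[
    \sum_{a/2\le x<b}\slack(x,p)\ge\kappa dJ/2=\Omega(M^2(\ln M)/\kappa^2).
  \]
  Finally, $x^{-s}\ge(\kappa/M)^s$ in this range, and
  $\nu([1/\kappa,2/\kappa])\ge\kappa^{1-s}/\Gamma(s)$. Multiplying these three
  bounds proves the claim.
\end{proof}

\begin{theorem}\label{thm:lb}
  Every strategy has excess at least $\gamma$. If its width is at most $k$, its
  excess is at least $\gamma+\Omega(1/k^2)$. If it is also deterministic, its
  excess is at least $\gamma+\Omega(1/k)$.
\end{theorem}
\begin{proof}
  The first claim follows from \eqref{eq:master}. For the second, sum
  Lemma~\ref{lem:lb:rand} over the scales. By \eqref{eq:scales}, once $\eps$ is
  small enough in terms of $M_0$, every schedule of width at most $k$ has
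  $\sum_TR_T=\Omega(1/(k^2\eps^2))$. Letting $\eps\to0$ in \eqref{eq:master}
  gives $c-\gamma=\Omega(1/k^2)$, for every $c>\ex(S)$.

  For the third, apply Lemma~\ref{lem:dead}(A) to the irregular scales and
  Lemma~\ref{lem:lb:det} to the regular ones. Each $x$ lies in $[a/2,b)$ for at
  most seven scales. So the left side of \eqref{eq:master} is
  $\Omega(1/(k\eps^2))$, and $c-\gamma=\Omega(1/k)$.
\end{proof}

\section{New strategies}

We describe schedules using a continuous \emph{clock} $t\ge0$, which plays the
role of the round number. Each run is given a length that is a nondecreasing,
right-continuous, integer-valued function of $t$, starting from zero. The
schedule executes the jumps of these functions in order of the clock. Ties are
broken arbitrarily, and each jump is executed without interruption. A run with
a single jump is \emph{instant}. It is never paused, so all instant runs
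together add at most one to the width.

Let $N(t,x)$ be the number of runs of length at least $x$ at clock $t$. The
work done by then is $W(t)=\sum_xN(t,x)$, which will always be finite. Writing
$\sigma(i,x)=\min\{t:N(t,x)\ge i\}$, we have
\begin{equation}\label{eq:tau}
  \tau(i,x)\le W(\sigma(i,x)).
\end{equation}
Throughout, $u=t/x$. The wide search has $N(t,x)=\floor u$.

\subsection{The layered search}

Fix an integer $m\ge0$, and let $K=m+1/2$. We aim for $N(t,x)\approx F(u)$,
where
\[
  F(u)=\min(\floor u,m)+(u-K)_+
  =\begin{cases}\floor u&u<K,\\ u-1/2&u\ge K.\end{cases}
\]
The first term is supplied exactly by $m$ \emph{permanent} runs, of lengths
$\floor{t/1},\ldots,\floor{t/m}$. We cut the second term into short-lived
pieces and round each piece separately.

\paragraph{Epochs and layers.}
An \emph{epoch} is a clock interval $[Q,2Q)$, where $Q$ is an integer power of
two (negative exponents are allowed). Write $t=(1+\theta)Q$ with
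$0\le\theta\le1$, and $v=Q/x$. The growth of $(u-K)_+$ since the start of the
epoch is $(u-K)_+-(v-K)_+=\sum_{j\ge0}g_j(\theta,v)$, where
\[
  g_0=\bigl((1+\theta)\min(v,K)-K\bigr)_+,\qquad
  g_j=\theta\min\bigl((v-2^{j-1}K)_+,\,2^{j-1}K\bigr)\quad(j\ge1).
\]
Indeed, both sides equal $\theta v$ if $v\ge K$, and $(u-K)_+$ otherwise. We
call $g_j$ \emph{layer} $j$ of the epoch. For every $j\ge0$, it vanishes unless
$v>2^{j-1}K$. Accordingly, the pair $(Q,j)$ is \emph{relevant} to $(t,x)$ if
\[
  Q\le t\qquad\text{and}\qquad x<Q/(2^{j-1}K).
\]

\paragraph{Windows.}
For layer $j$, cut the epoch into $4^j$ equal half-open \emph{windows}, numbered
$w=0,\ldots,4^j-1$. The \emph{share} $f_w(t,x)$ of a window is the growth of
$g_j$ during that window, up to clock $t$. It is zero before the window and
constant after it. It is nondecreasing in $t$, nonincreasing in $x$, and at most
$K/2^j$. The shares of all windows, over all layers and epochs, add up to
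$(u-K)_+$.

Layer $j$ is \emph{thin} if $2^j\ge K$. In a thin layer, let $\hat f_w$ jump
from zero to the final value of $f_w$ when the window begins. In the other
layers, let $\hat f_w=f_w$.

\paragraph{Rounding.}
For $w=\sum_i\beta_i2^i$ in binary, let $\rho(w)=\sum_i\beta_i2^{-i-1}$. Given a
parameter $U\in[0,1)$, the \emph{phase} of window $w$ is
$\phi_w=(U+\rho(w))\bmod1$. The window contributes
\[
  N_w(t,x)=\floor{\hat f_w(t,x)+\phi_w}
\]
to $N(t,x)$. It does so using at most $\ceil{K/2^j}$ runs of its own, where the
$l$th run has length $\#\{x:N_w(t,x)\ge l\}$. These runs grow only within the
closure of the window, and are then killed. In a thin layer they are instant.

The permanent runs and the runs of all the windows form the \emph{layered
search}.

\begin{lemma}\label{lem:layer}
  The layered search has the following properties, with absolute constants.
  \begin{enumerate}[label=(\Alph*)]
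  \item For every $U$, its width is at most $\max(1,14m)$.
  \item For every $U$, we have
    $|N(t,x)-F(u)|\le\sum_{(Q,j)\text{ relevant}}(2j+3)=O(\sqrt{u/K})$.
  \item For $t\ge1$, we have
    $\sum_xF(t/x)\le t\ln t+(2\gamma-1)t+O(t/K^2+K)$.
  \item If $U$ is uniform, then $\E[N(t,x)]\ge F(u)$ and
    $\E[W(t)]\le\sum_xF(t/x)+O(t/K^2)$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (A) If $m=0$, all layers are thin and all runs are instant. Let $m\ge1$. For
  each $j$, a clock value lies in the closure of at most two windows of layer
  $j$. If the layer is not thin, each of them has at most $2K/2^j$ runs. So the
  width is at most $m+8K+1\le14m$.

  (B) Only relevant pairs contribute, so fix one. Its completed windows form a
  prefix of $0,\ldots,4^j-1$, and they all have the same share $z$ at $x$.
  Split this prefix into at most $2j+1$ blocks of the form
  $\{q\ell,\ldots,q\ell+\ell-1\}$, with $\ell$ a power of two. The phases in
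  such a block are $(\beta+i)/\ell$ for $i=0,\ldots,\ell-1$, for some
  $\beta\in[0,1)$. By Hermite's identity, the block contributes
  \[
    \sum_{i=0}^{\ell-1}\Bigl\lfloor z+\frac{\beta+i}{\ell}\Bigr\rfloor
    =\floor{\ell z+\beta},
  \]
  which is within one of its total share $\ell z$. The window containing $t$,
  if there is one, has $|N_w-\hat f_w|\le1$ and $|\hat f_w-f_w|\le1$. Later
  windows contribute nothing. So the error of the pair is at most $2j+3$.

  If $u\le K/2$, no pair is relevant. Otherwise let
  $\lambda=\ceil{\log_2(2u/K)}$. A relevant pair has $Kx/2<Q\le t$ and
  $j<\lambda$, so there are at most $\lambda^2$ of them. The sum is therefore
  $O(\lambda^3)=O(\sqrt{u/K})$.

  (C) For $t<K$, the sum is $D(t)\le t\ln t+K$. For $t\ge K$, it is
  \[
    \sum_{i\le m}\floor{t/i}+\sum_{x\le t/K}(t/x-K)
    \le tH_m+t\bigl(\ln(t/K)+\gamma-1\bigr)+O(K).
  \]
  It remains to note that
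  \[
    H_m-\ln K-\gamma=\sum_{i>m}\Bigl(\ln\frac{i+1/2}{i-1/2}-\frac1i\Bigr)
    =\sum_{i>m}O(i^{-3})=O(K^{-2}).
  \]

  (D) Every phase is uniform, so $\E[N_w]=\hat f_w\ge f_w$. We have
  $\hat f_w\ne f_w$ only for a window of a thin layer that contains $t$. In
  layer $j$, the difference is at most $K/2^j$, and it is nonzero for at most
  $t/(2^{j-1}K)$ values of $x$. The extra expected work is thus at most
  $\sum_{j:\,2^j\ge K}2t/4^j=O(t/K^2)$.
\end{proof}

Given $k$, we use $m=\floor{k/14}$. Then $K=\Theta(k)$, and the width is at most
$k$. This remains true if we add more instant runs.

\subsection{The deterministic version: paying for every error}
\label{sec:ub:det}

Take $U=0$. At the start $Q$ of every epoch, and for every $j\ge0$, add $2j+3$
instant \emph{padding} runs of length $\floor{Q/(2^{j-1}K)}$. Runs of length zero
are omitted.

\begin{lemma}\label{lem:ub:det}
  This strategy has cost at most $L(\ln L+\gamma+O(1/k))+O(k\sqrt L)$ on every
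  algorithm.
\end{lemma}
\begin{proof}
  Let $P(t,x)$ count the padding runs of length at least $x$ at clock $t$. Every
  relevant pair contributes $2j+3$ to $P(t,x)$. By Lemma~\ref{lem:layer}(B), the
  total count, including the padding, satisfies
  \[
    F(u)\le N(t,x)\le F(u)+2P(t,x).
  \]
  Since $F(u)\ge\floor u-1/2$ and $N$ is an integer, we get $N(t,x)\ge\floor u$.
  That is, $\sigma(i,x)\le ix$, and so $\tau(i,x)\le W(ix)$. Moreover,
  \[
    \sum_xP(t,x)\le\sum_{Q\le t}\sum_{j\ge0}\frac{(2j+3)Q}{2^{j-1}K}=O(t/K).
  \]
  By Lemma~\ref{lem:layer}(C), we have
  $W(t)\le t\ln t+(2\gamma-1+O(1/K))t+O(K)$ for $t\ge1$. Now apply
  Lemma~\ref{lem:prefix}.
\end{proof}

\subsection{The randomized version: paying only for the variance}
\label{sec:ub:rand}

With a random $U$, the rounding errors have mean zero, and much less padding is
needed. Let $B$ be an absolute constant, fixed below. If $K<B$, then $k=O(1)$,
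and the deterministic version already has excess at most $\gamma+O(1/k^2)$. So
assume $K\ge B$.

Pick $U$ uniformly. Independently, toss a single coin that shows heads with
probability $B/K$. On heads, add one instant run of length $\floor{4Q/K}$ at the
start $Q$ of every epoch.

On heads, the added runs have total length at most $8t/K$ by clock $t$. They
contribute to $N(t,x)$ once for each $Q\in[Kx/4,t]$. This contribution is
$O(\sqrt{u/K})$, and it is at least one if $u\ge K/2$. Together with
Lemma~\ref{lem:layer}, this gives
\begin{align}
  |N(t,x)-u|&\le C_1\bigl(1+\sqrt{u/K}\bigr)
    &&\text{for every outcome},\label{eq:sure}\\
  \E[N(t,x)]&\ge F(u)+(B/K)\,\mathbf{1}[u\ge K/2],\label{eq:mean}\\
  \E[W(t)]&\le\Psi(t):=t\ln t+(2\gamma-1+C_2/K^2)\,t+C_2K
    &&\text{for }t\ge1.\label{eq:work}
\end{align}
The absolute constant $C_1\ge1$ does not depend on $B$. We set $B=18C_1^2+2$,
which makes $C_2$ absolute as well.

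We first show that, measured by the clock, every long prefix of a column is
ahead of the wide search in expectation.

\begin{lemma}\label{lem:ahead}
  For all $n>m$ and $x\ge1$, we have $\sum_{i=1}^n(\E[\sigma(i,x)]-ix)\le-x$.
\end{lemma}
\begin{proof}
  Write $N(u)$ for $N(ux,x)$, and let $d=3C_1\sqrt{n/K}$. Since $n>K\ge3C_1$, we
  have $d\le n$, and \eqref{eq:sure} gives $|N(u)-u|\le d$ for $u\le2n$. In
  particular, $N(2n)\ge n$. As $\sigma(i,x)/x$ is the measure of
  $\{u:N(u)<i\}$,
  \[
    \sum_{i=1}^n\frac{\sigma(i,x)}{x}
    =\int_0^{2n}(n-N)_+\,du
    =\int_0^n(n-N)\,du+\int_0^n(N-n)_+\,du+\int_n^{2n}(n-N)_+\,du.
  \]
  Each of the last two integrals is at most $d^2/2$. For the first one, use
  \eqref{eq:mean} and $\int_0^nF(u)\,du=\int_0^n\floor u\,du+1/8$. This gives
  \[
    \sum_{i=1}^n\frac{\E[\sigma(i,x)]}{x}
    \le\frac{n(n+1)}2-\frac BK\cdot\frac n2+\frac{9C_1^2n}{K}
    =\sum_{i=1}^ni-\frac nK
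    \le\sum_{i=1}^ni-1.\qedhere
  \]
\end{proof}

Next, we convert the clock into steps. This needs care, because $W$ and $\sigma$
in \eqref{eq:tau} are dependent.

\begin{lemma}[Proof in Appendix~\ref{app:steps}]\label{lem:steps}
  There is an absolute constant $C_3$ such that, for every cell,
  \[
    \E[\tau(i,x)]\le\Psi(ix)+\bigl(\E[\sigma(i,x)]-ix\bigr)\ln x
    +C_3\,x\sqrt i\,\ln(2i).
  \]
\end{lemma}

\begin{lemma}\label{lem:ub:rand}
  This strategy has cost at most $L(\ln L+\gamma+O(1/k^2))+A_k\sqrt L$ on every
  algorithm, where $A_k$ depends only on $k$.
\end{lemma}
\begin{proof}
  We verify the hypothesis of Lemma~\ref{lem:prefix}. For $i\le m$, the
  permanent runs ensure that $\sigma(i,x)\le ix$, so
  $\E[\tau(i,x)]\le\E[W(ix)]\le\Psi(ix)$. This handles $n\le m$.

  Now let $n>m$. The quantity
  $A'=\sum_{i\ge1}\bigl(C_3\sqrt i\ln(2i)-i/K^2\bigr)_+$ is finite and depends
  only on $K$. By Lemmas~\ref{lem:ahead} and~\ref{lem:steps},
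  \[
    \sum_{i=1}^n\E[\tau(i,x)]
    \le\sum_{i=1}^n\Bigl(\Psi(ix)+\frac{ix}{K^2}\Bigr)+x(A'-\ln x).
  \]
  The last term is at most $e^{A'}$ for all $x$. So the hypothesis holds with
  $\delta=(C_2+1)/K^2$ and $A=C_2K+e^{A'}$.
\end{proof}

Combining Theorems~\ref{thm:wide} and~\ref{thm:lb} with Lemmas~\ref{lem:ub:det}
and~\ref{lem:ub:rand} gives the main result.

\begin{theorem}
  For algorithms with integer running times, the least excess of any strategy
  is $\gamma$, and the wide search attains it. For every $k\ge1$, the infimum of
  the excess over strategies of width at most $k$ is $\gamma+\Theta(1/k)$ for
  deterministic strategies, and $\gamma+\Theta(1/k^2)$ for randomized
  strategies. The implied constants are absolute.
\end{theorem}

\section{Conclusions}

The worst-case guarantee of the wide search cannot be improved in either of its
first two terms. A cache affects only the second term: restarts alone achieve
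$L\ln L+O(L)$, while no bounded cache closes the remaining gap.

\paragraph{What remains open.}
We did not optimize the constants in the $\Theta$ notation, and we do not know
the exact optimal excess for any finite $k$, even $k=1$. Our bounds are tight for
fixed $k$ as $L\to\infty$, and our constant $A_k$ grows very quickly with $k$. It
would be interesting to find the tradeoff when the cache may grow with the
elapsed time.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:prefix}}\label{app:prefix}

\begin{proof}
  Mark the cells as in Lemma~\ref{lem:marks}. Let $q(i,x)$ be the probability
  that $(i,x)$ is the first marked cell in the order of the wide search, and let
  $Z$ be the product of that first marked cell. Since $q(i,x)$ is $h(x)$ times
  the probability that no earlier cell is marked, it is nonincreasing in $i$.
  It also tends to zero. So $q(\cdot,x)$ is a nonnegative combination of
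  indicators of prefixes $\{1,\ldots,n\}$. By Lemma~\ref{lem:marks} and the
  hypothesis,
  \[
    \cost_S(X)\le\sum_{i,x}q(i,x)\,\E[\tau(i,x)]
    \le\sum_{i,x}q(i,x)\,\Phi(ix)=\E[\Phi(Z)].
  \]

  We first show that $\E[Z]\le L$. Let $X_i$ be the position of the first mark
  in row $i$. These are independent copies of $X$, and $Z=\min_iiX_i$. Fix
  $\theta$ with $\PP[X\le\theta]>0$, and let $G$ be the first $i$ with
  $X_i\le\theta$. The variables $G$ and $X_G$ are independent, so
  \[
    \E[Z]\le\E[GX_G]=\frac{\E[X\mid X\le\theta]}{\PP[X\le\theta]}
    \le\frac{\E[\min(X,\theta)]}{\PP[X\le\theta]}.
  \]
  Taking the infimum over $\theta$ gives $\E[Z]\le L$, and hence
  $\E[\sqrt Z]\le\sqrt L$.

  For real $y\ge0$, let $V(y)=\PP[Z>y]=\prod_x(1-h(x))^{\floor{y/x}}$. The floor
  function is superadditive, so $V(y+z)\le V(y)V(z)$. Thus
  $g(y)=\E[(Z-y)_+]=\int_0^\infty V(y+z)\,dz$ satisfies
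  $g(y)\le LV(y)=-Lg'(y)$ almost everywhere. As $g$ is absolutely continuous and
  $g(0)\le L$, we get $g(y)\le Le^{-y/L}$.

  For $z\ge1$, we have $z\ln z=z-1+\int_1^\infty(z-y)_+\,dy/y$. The standard
  formula for the exponential integral gives
  \[
    \int_1^\infty\frac{e^{-y/L}}{y}\,dy
    =\ln L-\gamma+\int_0^{1/L}\frac{1-e^{-y}}{y}\,dy
    \le\ln L-\gamma+\frac1L.
  \]
  Hence $\E[Z\ln Z]\le L\ln L+(1-\gamma)L$. Since $2\gamma-1+\delta>0$, adding
  the bounds on the three terms of $\E[\Phi(Z)]$ proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:steps}}\label{app:steps}

\begin{proof}
  Let $t=ix$ and $\sigma=\sigma(i,x)$. We compare $W(\sigma)$ with the work at
  the fixed later clock $t'=t+8C_1^2x\sqrt i$. We have $t'/x\le9C_1^2i$ and
  $K\ge1$. So the error in \eqref{eq:sure} at $(t',x)$ is at most
  $2C_1\sqrt{t'/x}\le6C_1^2\sqrt i$. Thus $N(t',x)\ge i$, and $\sigma\le t'$ for
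  every outcome.

  For $y\le x$, the error in \eqref{eq:sure} is at most $2C_1\sqrt{t'/y}$ at both
  $(t',y)$ and $(\sigma,y)$. Counting only the work in these columns, we get
  \[
    W(t')-W(\sigma)
    \ge\sum_{y=1}^x\Bigl(\frac{t'-\sigma}{y}-4C_1\sqrt{t'/y}\Bigr)
    \ge(t'-\sigma)\ln x-O(x\sqrt i).
  \]
  By \eqref{eq:tau} and \eqref{eq:work},
  \[
    \E[\tau(i,x)]\le\Psi(t')-(t'-\E[\sigma])\ln x+O(x\sqrt i).
  \]
  On $[t,t']$, the derivative of $\Psi$ is at most $\ln x+O(\ln(2i))$. Hence
  \[
    \Psi(t')\le\Psi(t)+(t'-t)\ln x+O\bigl(x\sqrt i\ln(2i)\bigr).
  \]
  Substituting this into the previous bound proves the lemma.
\end{proof}

\end{document}
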